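\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dN}{\mathrm{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Lip}{Lip}
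\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Random-walk conditional sequential Monte Carlo for small Lipschitz
perturbations of stable linear models, at any signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The iterated random-walk conditional sequential Monte Carlo
(i-RW-CSMC) algorithm of Finke and Thiery is designed to sample $T$ latent
states of dimension $D$ in about $D$ iterations. Their analysis assumes that the
$D$ components are independent. We consider stable linear-Gaussian state-space
models whose dynamics and observation maps are both perturbed by arbitrary maps
with relative Lipschitz constant at most $c/L$, where $L$ is logarithmic in $T$,
$D$, the signal-to-noise ratio and the inverse accuracy. No convexity, second
derivatives or spatial structure are assumed, and the observations may be
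arbitrarily informative. On average over data drawn from the model, we prove that
the algorithm with backward sampling mixes from a warm start in
$\mathrm{O}((D+L)L^2)$ iterations. The constants depend on the stability and
conditioning of the linear model and on the number of particles. We also obtain a
polynomial-cost smoother that needs no warm start and, at any fixed
signal-to-noise ratio, a filter with time-uniform total variation error and cost
polynomial in $D$. The main ingredient is a stability theorem for posterior
distributions: the Poincar\'e inequality of a linear inverse problem with strongly
log-concave prior and Gaussian noise survives, on average over the data, any
perturbation of the forward map of relative Lipschitz constant $\eps$, up to a
universal factor and a defect that is linear in the trace of the reference
precision and exponentially small in $1/\eps$.
\end{abstract}

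\section{Introduction}

\subsection{Summary}

This work asks which nonlinear state-space models can be smoothed and filtered
accurately when the dimension $D$ of each latent state is large.
\citet{finke2023} showed that the standard conditional sequential Monte Carlo
(CSMC) algorithm needs exponentially many particles in $D$. They proposed the
\emph{i-RW-CSMC} algorithm, which places its particles close to the current path,
and proved that its acceptance rates stay positive as $D\to\infty$ for models with
$D$ independent and identically distributed components. They expected the good
behaviour to persist without this product structure.

The main obstacle to proving this lies in the target distribution. A local
algorithm mixes quickly only if the posterior has no bottleneck, and the standard
criteria fail once the model is nonlinear. If the dynamics are
$X_t=f(X_{t-1})+\xi_t$, the Hessian of the log-posterior contains the term
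$\xi_t\cdot\nabla^2f$. This term has no sign, and it is undefined if $f$ is only
Lipschitz. Bounded-perturbation arguments \citep{holley1987} do not help either.
A coordinate-wise nonlinearity such as $\eps\sin(\cdot)$ moves the joint law of
states and observations by a Kullback--Leibler divergence of order $\eps^2TD$.
A direct comparison with the linear model therefore needs $\eps$ to be
polynomially small.

We show that $\eps$ need only be \emph{logarithmically} small, however informative
the observations are. Consider an inverse problem
\[
 Y=BW+H(W)+\eta
\]
with a strongly log-concave prior, Gaussian noise and an arbitrary matrix $B$.
Suppose that $H$ is $\eps$-Lipschitz in the metric given by the posterior
precision of the linear problem. We prove that, on average over $Y$, the posterior
satisfies the same Poincar\'e inequality as in the linear problem, up to a factor
$32$ and an additive defect of order $\tr(I+B^\top B)\e^{-c/\eps}$. Only the
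\emph{variation} of the Jacobian of the forward map has to be small. The Fisher
information is unrestricted.

We apply this to perturbations of stable linear-Gaussian state-space models.
Table~\ref{tab} lists the consequences.

\begin{table}[h]
\centering
\caption{Cost of one draw with total variation error $\delta$, averaged over data
from the model, under \ref{A1}--\ref{A3}. Here $\Lambda$ bounds the
signal-to-noise ratio and $\tilde{\mathrm O}$ hides logarithms. In the last row
the constants also depend on $\Lambda$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Task & Admissible nonlinearity & Cost\\
\midrule
Smoothing, warm start & $\eps\le c/\log(TD\Lambda/\delta)$ & $\tilde{\mathrm O}(D)$ iterations\\
Smoothing, cold start & $\eps\le c/\log(TD\Lambda/\delta)$ & $\tilde{\mathrm O}(\Lambda^2TD^2)$ iterations\\
Filtering, at any time & $\eps\le c/\log(D/\delta)$ & $\tilde{\mathrm O}(D^4)$ evaluations of the model maps\\
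\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

CSMC is due to \citet{andrieu2010} and backward sampling to \citet{whiteley2010}.
Under strong mixing assumptions, \citet{karjalainen2023} proved a mixing time of
order $\log T$; the constants in those assumptions typically grow exponentially
with $D$. \citet{corenflos2024} developed gradient-based relatives of the
i-RW-CSMC algorithm. Explicit bounds for random-walk Metropolis
\citep{andrieu2024} take smoothness and isoperimetry of the target as hypotheses.
Local particle filters \citep{rebeschini2015} rely on spatial decay of
correlations.

Near-linear filtering has been studied by \citet{calvello2024} for the ensemble
Kalman filter and by \citet{delmoral2026} for the linearised Kalman filter. These
works bound the bias of an approximation by the size of the nonlinearity. Here the
exact posterior is sampled, and it need not be close to that of the linear model.
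\citet{nickl2020} obtained polynomial-time sampling for certain smooth nonlinear
inverse problems through log-concavity near the truth, which is not available in
our setting.

Weak Poincar\'e inequalities \citep{rockner2001} have been derived by stochastic
localisation \citep{eldan2013,chen2022} and combined with annealing for specific
spin glasses \citep{huang2024,davies2026}. \citet{montanari2023} use localisation
to sample posteriors in specific random models. We follow this general route, but
our forward map is deterministic and arbitrary within its class.

Several other ingredients are borrowed. Integrating a one-sided bound on a
mean-square error until it must be tight is the `area' argument of
\citet{measson2008} and \citet{deshpande2017}. The weighted resolvent bound is the
method of \citet{combes1973}, applied here to the Hermite degree of the noise. The
annealing path is that of \citet{xun2025}. The smoothing step in
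Lemma~\ref{lem:prox} is of the kind developed in arXiv:2612.42881, \emph{A direct
approach to transferring Poincar\'e inequalities from diffusions to Markov chains}.
To our knowledge, the combination of spectral perturbation theory with the area
argument is new.

\subsection{Contributions and structure}

\textbf{Section~\ref{sec:alg}} specifies the models and recalls the algorithm.

\noindent\textbf{Section~\ref{sec:wpi}} concerns general inverse problems.
\begin{itemize}
\item \emph{Theorem~\ref{thm:wpi}} is the stability theorem described above.
\end{itemize}
\textbf{Section~\ref{sec:ssm}} returns to state-space models.
\begin{itemize}
\item \emph{Theorem~\ref{thm:mix}} and \emph{Corollary~\ref{cor:warm}} bound the
convergence rate of the i-RW-CSMC algorithm.
\item \emph{Theorem~\ref{thm:cold}} removes the need for a warm start.
\item \emph{Theorem~\ref{thm:filter}} gives a filter whose error and cost do not
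grow with time.
\item \emph{Proposition~\ref{prop:lower}} shows that the mixing bound needs a
logarithmic restriction on $\eps$.
\end{itemize}
All proofs are in the appendices.

\subsection{Notation and conventions}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$. The symbol $|\cdot|$ denotes
the Euclidean or Frobenius norm, $\|\cdot\|$ an operator or $L^2$ norm, and
$\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The variance of a vector is the sum of the
variances of its components. The expectation $\E$ always includes the average over
observations generated by the model under discussion.

\section{Existing methodology: the i-RW-CSMC algorithm}\label{sec:alg}

\subsection{State-space model}

Fix $X_0=x_0\in\R^D$ and let
\begin{equation}\label{eq:ssm}
 X_t=f_t(X_{t-1})+\xi_t,\qquad Y_t=g_t(X_t)+\eta_t,\qquad t\in[T],
\end{equation}
where all $\xi_t$ and $\eta_t$ are independent standard Gaussian vectors. The
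dimension of $Y_t$ is arbitrary. Write $X=X_{1:T}$ and $Y=Y_{1:T}$. The joint
smoothing distribution $\pi_y$ has density proportional to
$\prod_tq_t(x_{t-1},x_t)$, where
\[
 q_t(x,x')=\exp\bigl(-\tfrac12|x'-f_t(x)|^2-\tfrac12|y_t-g_t(x')|^2\bigr).
\]
We assume that there are matrices $A_t$ and $B_t$ such that the following hold for
all $t$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\Lip(f_t)\le\rho$ and $\|A_t\|\le\rho$, where $\rho<1$.
\item\label{A2} $\|B_t\|\le\Lambda$ and $I+B_t^\top B_t\succeq(\Lambda/\kappa)^2I$,
where $\Lambda,\kappa\ge1$.
\item\label{A3} $\Lip(f_t-A_t)\le\eps$ and $\Lip(g_t-B_t)\le\eps\Lambda$, where
$0<\eps\le1$.
\end{enumerate}
The second condition in \ref{A2} always holds with $\kappa=\Lambda$, so partial and
missing observations are allowed. If $B_t=\Lambda I$, it holds with $\kappa=1$ for
every $\Lambda\ge1$.

\begin{example}[residual networks]
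Let $f_t(x)=Ax+\eps\phi(x)$ and $g_t(x)=\Lambda(x+\eps\phi'(x))$, where
$\|A\|+\eps<1$ and $\phi,\phi'$ are any two $1$-Lipschitz maps. They may be dense
ReLU networks of any depth, or they may oscillate on arbitrarily small scales. Then
\ref{A1}--\ref{A3} hold with $\kappa=1$.
\end{example}

\subsection{Description of the algorithm}

Algorithm~\ref{alg:rw} is Algorithm~3 of \citet{finke2023} with backward sampling,
without the forced move, and with scale factors $\ell_t=2Dh$. All particles at
time $0$ equal $x_0$.

\begin{algorithm}[i-RW-CSMC]\label{alg:rw}
Given the current path $x_{1:T}$, an integer $N\ge1$ and a step size $h>0$:
\begin{enumerate}
\item For $t\in[T]$, draw $U_t\sim\dN(x_t,hI)$, put $Z_t^0=x_t$, and draw
$Z_t^1,\dots,Z_t^N$ independently from $\dN(U_t,hI)$.
\item For $t=1,\dots,T$: if $t>1$, put $a_{t-1}^0=0$ and draw
$a_{t-1}^1,\dots,a_{t-1}^N$ independently from $p_{t-1}$. Define the probability
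vector $p_t$ on $[N]_0$ by $p_t^i\propto q_t(Z_{t-1}^{a_{t-1}^i},Z_t^i)$.
\item Draw $b_T\sim p_T$. For $t=T-1,\dots,1$, draw $b_t=i$ with probability
proportional to $p_t^i\,q_{t+1}(Z_t^i,Z_{t+1}^{b_{t+1}})$.
\item Return $X'=(Z_1^{b_1},\dots,Z_T^{b_T})$.
\end{enumerate}
\end{algorithm}

One iteration uses $\mathrm O(NT)$ evaluations of the maps $f_t$ and $g_t$. We write
$P_y$ for the resulting $\pi_y$-invariant kernel. As \citet{corenflos2023} observed,
once $U=u$ is fixed the update is an ordinary CSMC kernel $P_{y,u}$ with backward
sampling. It leaves invariant
\[
 \nu_{y,u}(\dd x)\propto\pi_y(\dd x)\,\dN(u;x,hI),
\]
which is the law of $X$ given $Y=y$ and $U=u$ when the current path is $X$.

\section{Stability of the posterior Poincar\'e inequality}\label{sec:wpi}

\subsection{Main result}

Let $W$ have density proportional to $\e^{-V}$ on $\R^n$, where $V$ is smooth and
$\nabla^2V\succeq I$. Let $\eta\sim\dN(0,I_m)$ be independent of $W$, let $B$ be any
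$m\times n$ matrix, and put
\[
 Y=BW+H(W)+\eta,\qquad Q=I+B^\top B.
\]
If $H=0$, every posterior satisfies $\var\varphi\le\E|Q^{-1/2}\nabla\varphi|^2$
\citep{brascamp1976}. For a standard Gaussian prior, $Q$ is the posterior precision
and this inequality is sharp.

\begin{theorem}[stability under Lipschitz perturbations]\label{thm:wpi}
Suppose that, for some $\eps>0$,
\begin{equation}\label{eq:rel}
 |H(w)-H(w')|\le\eps\,|Q^{1/2}(w-w')|\qquad\text{for all }w,w'\in\R^n.
\end{equation}
Let $\varphi\colon\R^n\times\R^m\to\R^p$ be measurable, Lipschitz in $w$ uniformly
in $y$, and such that $|\varphi|\le1$. Then
\[
 \E\var[\varphi(W,Y)\mid Y]\le32\,\E|Q^{-1/2}\nabla_w\varphi(W,Y)|^2
 +200\,\tr(Q)\,\e^{-1/(750\eps)}.
\]
\end{theorem}

The test function may depend on $y$ in any measurable way. It can therefore follow
the worst bottleneck of each individual posterior. The defect is at most $\delta$
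as soon as $\eps\le1/(750\log(200\tr(Q)/\delta))$.

\subsection{Outline of the proof}

Replace $H$ by $\lambda H$ with $\lambda\in[0,1]$, and consider the Langevin
generator of the posterior. Call its spectrum in $(0,\frac14]$ \emph{slow} and its
spectrum above $\frac14$ \emph{fast}. The posterior variance of a function splits
accordingly into a slow part and a fast part. At $\lambda=0$ the slow part vanishes.

\begin{enumerate}
\item We treat all posteriors at once, on the space of the pair $(W,\eta)$. There
the perturbation is $\eps$ times a derivative in $\eta$, with no factor of the
dimension. It follows that the fast part is a polynomial in $\lambda$ of degree
less than $K\asymp1/\eps$, up to an error of order $(\lambda/2)^K$.
\item This expansion cannot distinguish the eigenvalue $0$ from tiny positive
eigenvalues, so it does not exclude well-separated modes. To exclude them, we
integrate posterior variances along a path from no information to full information
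about $W$. The result is a mutual information which, in the limit, does not depend
on $\lambda$. Hence the integrated slow part is also close to a polynomial of
degree less than $K$.
\item The integrated slow part is $\mathrm O(\lambda^K)$ as $\lambda\to0$, by a crude
argument whose constants may depend on the dimension. So the polynomial is zero,
and the slow part at $\lambda=1$ is of order $2^{-K}$.
\end{enumerate}
Stochastic localisation turns this bound into the theorem.

\section{Stability in high dimensions: smoothing and filtering}\label{sec:ssm}

Throughout this section we assume \ref{A1}--\ref{A3}. Unless stated otherwise, the
positive constants $c,C,C_1,C_2$ depend only on $\rho$, $\kappa$ and $N$.

\subsection{Convergence of the i-RW-CSMC algorithm}

\begin{theorem}[decay of the variance]\label{thm:mix}
There are $c$ and $C$ with the following property. Let $L\ge\log(3TD\Lambda)$ and
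suppose that
\begin{equation}\label{eq:tuning}
 \eps\le\frac cL,\qquad h=\frac{c}{\Lambda^2(D+L)L}.
\end{equation}
Then, for every measurable real function $\varphi(x,y)$ with $|\varphi|\le1$ and
every $k\ge0$,
\[
 \E\var_{\pi_Y}\bigl(P_Y^k\varphi(\cdot,Y)\bigr)
 \le\exp\Bigl(-\frac{k}{C(D+L)L}\Bigr)+C\e^{-2L}.
\]
\end{theorem}

\begin{corollary}[complexity]\label{cor:warm}
Under the assumptions of Theorem~\ref{thm:mix}, the following hold for a suitable
$C$.
\begin{enumerate}
\item If the chain $(X[l])_{l\ge0}$ is started from $\pi_Y$ and $|\varphi|\le1$, then
\[
 \E\Bigl(\frac1k\sum_{l=1}^k\varphi(X[l])-\pi_Y(\varphi)\Bigr)^2
 \le\frac{C(D+L)L}{k}+C\e^{-L}.
\]
\item If the chain is started from a law $\mu_Y$ and $k\ge C(D+L)L^2$, then
\[
 \E\tv{\mu_YP_Y^k-\pi_Y}\le C\e^{-L}\bigl(\E\chi^2(\mu_Y\,\|\,\pi_Y)\bigr)^{1/2}.
\]
\end{enumerate}
\end{corollary}

Up to logarithms, this is the $\mathrm O(D)$ complexity that \citet{finke2023}
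anticipated. It holds for any fixed $N\ge1$ and for functions of the entire path.

\subsection{Removing the warm start}

Algorithm~\ref{alg:anneal} reveals the data gradually, so that each posterior is a
warm start for the next.

\begin{algorithm}[annealed i-RW-CSMC]\label{alg:anneal}
Let $J=\lceil64\Lambda^2TD/(1-\rho)^2\rceil$.
\begin{enumerate}
\item Put $Y^{(J)}=Y$. For $j=J,\dots,2$, draw
$Y^{(j-1)}\sim\dN\bigl(\sqrt{1-1/j}\,Y^{(j)},j^{-1}I\bigr)$.
\item Draw a path from the prior dynamics.
\item For $j=1,\dots,J$, apply $k$ iterations of Algorithm~\ref{alg:rw} with
observation maps $\sqrt{j/J}\,g_t$ and data $Y^{(j)}$. Use the step size
\eqref{eq:tuning} with $\Lambda$ replaced by
$\Lambda_j=\max\{1,\sqrt{j/J}\,\Lambda\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[cold start]\label{thm:cold}
There are $c,C,C_1$ with the following property. Let $\delta\in(0,\frac12]$,
$L=C_1\log(TD\Lambda/\delta)$ and $k=\lceil C(D+L)L^2\rceil$. If $\eps\le c/L$, the
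law $\hat\pi_Y$ of the output of Algorithm~\ref{alg:anneal} given $Y$ satisfies
$\E\tv{\hat\pi_Y-\pi_Y}\le\delta$.
\end{theorem}

\subsection{Stability as $T\to\infty$}

For filtering, the dependence on the time horizon disappears. Let
$\bar x_0=x_0$ and $\bar x_t=f_t(\bar x_{t-1})$, and fix an integer $M$. For $t>2M$,
the \emph{window model} follows \eqref{eq:ssm} from the state $\bar x_{t-2M}$ at
time $t-2M$ until time $t$, with $g_u$ replaced by $0$ for $u\le t-M$. For $t\le2M$,
it is the original model up to time $t$. Run Algorithm~\ref{alg:anneal} on the window
model with the actual observations. Let $\hat\pi_t$ be the law of the last state of
its output, given those observations.

\begin{theorem}[time-uniform filtering]\label{thm:filter}
Assume \ref{A1}--\ref{A3} for all $t\ge1$. There are $c,C,C_1,C_2$, depending only on
$\rho$, $\Lambda$ and $N$, with the following property. Let $\delta\in(0,\frac12]$,
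$L=C_1\log(D/\delta)$ and $k=M=\lceil C_2(D+L)L^2\rceil$. If $\eps\le c/L$, then
\[
 \sup_{t\ge1}\E\tv{\hat\pi_t-\mathbb P(X_t\in\cdot\mid Y_{1:t})}\le\delta.
\]
One draw from $\hat\pi_t$ uses at most $CD(D+L)^3L^6$ evaluations of the maps $f_u$
and $g_u$.
\end{theorem}

\subsection{Necessity of a logarithmic condition}

\begin{proposition}[slow mixing]\label{prop:lower}
Let $f_t=0$ and $g_t(x)=\eps(|x_1|,\dots,|x_D|)$, so that \ref{A1}--\ref{A3} hold with
$\rho=0$ and $\Lambda=\kappa=1$. Let $h\le\frac12$. With probability tending to one
as $TD\to\infty$, there is an initial law $\mu_Y\le2\pi_Y$ such that, for all $k$,
\[
 \tv{\mu_YP_Y^k-\pi_Y}\ge\tfrac12-2k(N+1)(TD)^{-\eps^2/32}.
\]
\end{proposition}

Fix $D$ and take $\eps=(\log TD)^{-\alpha}$ with $0\le\alpha<\frac12$. Mixing then
takes longer than any power of $\log T$. So the condition $\eps\le c/L$ in
Corollary~\ref{cor:warm} cannot be replaced by $\eps\le c/L^\alpha$ for any
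$\alpha<\frac12$.

\section{Conclusion}

\paragraph*{Comparison with Gaussian approximations.}
Kalman-type methods use a nearby linear model as a substitute for the true one. Here
the linear model enters only the analysis. It certifies that the true posterior is
well connected, and it does so even when the two models are far apart in
Kullback--Leibler divergence. Algorithms~\ref{alg:rw} and~\ref{alg:anneal} use neither
the matrices $A_t,B_t$ nor any derivatives.

\paragraph*{Limitations.}
All guarantees are averages over data from the model, so they say nothing about
misspecified or adversarial observations. We do not claim a spectral gap or mixing
from an arbitrary initial path. The nonlinearity must be logarithmically small, and
the constants are too conservative to guide tuning. Assumption~\ref{A1} excludes
chaotic dynamics, and also the random-walk dynamics in the simulations of
\citet{finke2023}.

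\paragraph*{Extensions.}
The optimal exponent in the condition $\eps\le c/L^\alpha$ lies in $[\frac12,1]$; we
do not know its value. It is also open whether a small constant $\eps$ always allows
polynomial cost, and whether detectability can replace \ref{A1}.

\appendix

\section{Details for Section~\ref{sec:wpi}}

\subsection{Standard results}

We use the following four facts.
\begin{enumerate}[label=\textbf{F\arabic*}]
\item\label{F1} \citep{brascamp1976}. If a density $\e^{-V}$ satisfies
$\nabla^2V\succeq\Sigma^{-1}\succ0$ for a constant matrix $\Sigma$, then
$\var\varphi\le\E|\Sigma^{1/2}\nabla\varphi|^2$.
\item\label{F2} \citep{guo2005}. Let $\E|F|^2<\infty$, and let $\zeta$ be standard
Gaussian and independent of $(F,Y)$. Then the mutual information satisfies
\[
 \mathrm I(F;\sqrt r F+\zeta\mid Y)=\frac12\int_0^r\E\var[F\mid Y,\sqrt\tau F+\zeta]\,\dd\tau.
\]
\item\label{F3} \citep[stochastic localisation;][]{eldan2013,chen2022}. In the same
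setting, every bounded function $\varphi$ of $(F,Y)$ satisfies
\[
 \E\var[\varphi\mid Y]=\int_0^\infty\E\bigl|\cov[\varphi,F\mid Y,\sqrt\tau F+\zeta]\bigr|^2\,\dd\tau.
\]
This is It\^o's isometry for the filter of $F$ observed in white noise.
\item\label{F4} \citep{chernoff1973}. A symmetric first-order differential system on
Euclidean space with smooth coefficients and bounded first-order coefficients is
essentially self-adjoint on $C_c^\infty$. The domain of its closure consists of all
$\Psi\in L^2$ whose image, as a distribution, lies in $L^2$. The same holds with a
smooth positive weight, by conjugating with its square root.
\end{enumerate}

\subsection{Operators on the joint space}

We first reduce to $H\in C_c^\infty$. Write $H=\tilde H\circ Q^{1/2}$ with
$\Lip(\tilde H)\le\eps$. Compose $\tilde H$ with the projection onto a large ball,
multiply by a slowly varying cutoff, and mollify. This gives maps in $C_c^\infty$ that
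converge pointwise to $H$ and satisfy \eqref{eq:rel} with $\bar\eps=2\eps$. By
Scheff\'e's lemma the laws of $(W,Y)$ converge in total variation. Both expectations in
Theorem~\ref{thm:wpi} pass to the limit, because $\nabla_w\varphi$ is bounded and
$\E\var[\varphi\mid Y]=\inf_{|\psi|\le1}\E|\varphi-\psi(Y)|^2$.

From now on $H\in C_c^\infty$ satisfies \eqref{eq:rel} with $\bar\eps$. Put
\[
 d=\tr Q,\qquad K=\lfloor1/(256\bar\eps)\rfloor.
\]
We may assume $K\ge4$, since otherwise the defect in the theorem exceeds $1$.

For $\lambda,s\in[0,1]$ and $\tau\ge0$, consider the observations
\begin{equation}\label{eq:family}
 Y=\sqrt s\,(BW+\lambda H(W))+\eta,\qquad U=\sqrt\tau\,Q^{1/2}W+\zeta,
\end{equation}
where $\zeta\sim\dN(0,I_n)$ is independent of $(W,\eta)$. Let
$Q_{s,\tau}=I+sB^\top B+\tau Q$. Let $\cH$ be the complex $L^2$ space of the law of
$(W,\eta,\zeta)$. This space does not depend on $\lambda$. Differentiation in $w$ at
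fixed $(y,u)$, followed by multiplication with $Q_{s,\tau}^{-1/2}$, is the operator
\[
 \partial_\lambda=Q_{s,\tau}^{-1/2}\bigl(\nabla_w-\sqrt s\,B^\top\nabla_\eta
 -\sqrt\tau\,Q^{1/2}\nabla_\zeta\bigr)-\lambda\,\Gamma(w)^\top\nabla_\eta,
 \qquad\Gamma=\sqrt s\,\nabla H\,Q_{s,\tau}^{-1/2},
\]
from $\cH$ to $\cH^n$, taken on its maximal domain. Here $\nabla H$ is the $m\times n$
Jacobian. Since $Q_{s,\tau}\succeq(s+\tau)Q$ and $Q_{s,\tau}\succeq sB^\top B$,
\begin{equation}\label{eq:norms}
 \|\Gamma(w)\|\le\bar\eps\,(1+\tau)^{-1/2},\qquad\|\sqrt s\,Q_{s,\tau}^{-1/2}B^\top\|\le1.
\end{equation}

In the coordinates $(w,y,u)$, the operator $\partial_\lambda^*\partial_\lambda$ acts
separately for each $(y,u)$. It acts as the operator $\cL_{y,u}$ associated with the
form $\int|Q_{s,\tau}^{-1/2}\nabla\varphi|^2\,\dd\pi_{y,u}$, where $\pi_{y,u}$ is the
posterior under \eqref{eq:family}. Its kernel consists of the functions of $(Y,U)$.
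Let $\Pi_\lambda$ be its spectral projection onto $[0,\frac14]$. For a square-integrable
function $F$ of $W$, define the \emph{slow part}
\[
 \sigma_\lambda(F)=\|\mathbf 1_{(0,1/4]}(\partial_\lambda^*\partial_\lambda)F\|^2.
\]
Then
\begin{equation}\label{eq:split}
 \E\var[F\mid Y,U]=\|F\|^2-\langle F,\Pi_\lambda F\rangle+\sigma_\lambda(F).
\end{equation}
For vector-valued $F$ we sum over the components.

On $\cK=\cH\oplus\cH^n$, define
\[
 \cD_\lambda(\varphi,v)=(\partial_\lambda^*v,\partial_\lambda\varphi),\qquad
 \cA(\varphi,v)=\bigl(\nabla_\eta^*(\Gamma v),\Gamma^\top\nabla_\eta\varphi\bigr).
\]
As differential expressions, $\cD_\lambda=\cD_0-\lambda\cA$. By \ref{F4}, $\cD_\lambda$ is
self-adjoint on its maximal domain. Its square is
$\partial_\lambda^*\partial_\lambda\oplus\partial_\lambda\partial_\lambda^*$, so
\begin{equation}\label{eq:proj}
 \mathbf 1_{[-1/2,1/2]}(\cD_\lambda)(F,0)=(\Pi_\lambda F,0).
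\end{equation}
For $\lambda=0$, \ref{F1} shows that every $\cL_{y,u}$ has spectral gap at least $1$.
Hence the spectrum of $\cD_0$ lies in $\{0\}\cup\{x\in\R:|x|\ge1\}$. On the annulus
$\frac14\le|z|\le\frac34$, the resolvent $R(z)=(\cD_0-z)^{-1}$ therefore has norm at
most $4$.

\subsection{Polynomial approximation of the spectral projection}

Let $\cN=\nabla_\eta^*\nabla_\eta$. It equals $l$ on functions of Hermite degree $l$ in
$\eta$. The gradient $\nabla_\eta$ maps degree $l+1$ to degree $l$ with norm
$\sqrt{l+1}$, and $\nabla_\eta^*$ maps degree $l$ to degree $l+1$ with the same norm.
Multiplication by $\Gamma(w)$ preserves the degree, however irregular $\Gamma$ is.
For $\Psi\in\cK$ put $\|\Psi\|_a=\|\e^{a\sqrt\cN}\Psi\|$.

\begin{lemma}\label{lem:weights}
For $0\le a'<a\le\frac1{16}$ and $\frac14\le|z|\le\frac34$,
\[
 \|\cA\Psi\|_{a'}\le\frac{\bar\eps\,(1+\tau)^{-1/2}}{a-a'}\|\Psi\|_a,\qquad
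 \|R(z)\Psi\|_a\le8\|\Psi\|_a.
\]
\end{lemma}

\begin{proof}
With $x=\sqrt{l+1}$ we have
\[
 \sqrt{l+1}\,\e^{a'\sqrt{l+1}-a\sqrt l}\le\e^ax\e^{-(a-a')x}\le\frac1{a-a'}.
\]
The factor $\sqrt{l+1}\,\e^{a'\sqrt l-a\sqrt{l+1}}$ for the lowering operator is smaller
still. Together with \eqref{eq:norms}, this gives the first bound.

For the second, fix $r>0$ and let $\omega(l)=a\min\{\sqrt l,r\}$ and
$\Omega=\e^{\omega(\cN)}$. The operator $\Omega$ is bounded and has a bounded inverse.
Consider the polynomials in $\eta$ whose coefficients are $C_c^\infty$ functions of
$(w,\zeta)$. They form a core for $\cD_0$, because the Hermite truncations of a
$C_c^\infty$ function converge in the graph norm. The operator $\Omega$ maps this core
onto itself.

All terms of $\cD_0$ commute with $\Omega$ except those containing $\nabla_\eta$ or
$\nabla_\eta^*$. Since $0\le\omega(l+1)-\omega(l)\le a/\sqrt{l+1}$,
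\[
 \sqrt{l+1}\,\bigl|\e^{\pm(\omega(l+1)-\omega(l))}-1\bigr|\le2a.
\]
By \eqref{eq:norms}, $\Omega\cD_0\Omega^{-1}=\cD_0+\mathcal T$ with
$\|\mathcal T\|\le2a\le\frac18$. This holds first on the core and then by closure. A
Neumann series gives $\|\Omega R(z)\Omega^{-1}\|\le8$. Now let $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\theta=\frac12(1+\tau)^{-1/2}$, and let $F,F'$ be square-integrable functions of
$W$. There are numbers $c_0,\dots,c_{K-1}$ with $|c_j|\le\theta^j\|F\|\|F'\|$ such that
\[
 \Bigl|\langle F',\Pi_\lambda F\rangle-\sum_{j<K}c_j\lambda^j\Bigr|
 \le4(\theta\lambda)^K\|F\|\|F'\|\qquad\text{for all }\lambda\in[0,1].
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to treat scalar functions. Let
$\Psi=(F,0)$ and $\Psi_j(z)=(\cA R(z))^j\Psi$. Since $\cN\Psi=0$, we have
$\|\Psi\|_a=\|F\|$ for every $a$. Apply Lemma~\ref{lem:weights} along the weights
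$a_j=(1-j/K)/16$. Each step costs a factor $128K\bar\eps(1+\tau)^{-1/2}\le\theta$, so
\[
 \|\Psi_j(z)\|_{a_j}\le\theta^j\|F\|,\qquad0\le j\le K.
\]
For $j<K$, the vector $R(z)\Psi_j(z)$ lies in the domain of $\cD_0$, and its image under
$\cA$ lies in $\cK$. By \ref{F4} it lies in the domain of $\cD_\lambda$. Telescoping gives
\begin{equation}\label{eq:telescope}
 (\cD_\lambda-z)\sum_{j<K}\lambda^jR(z)\Psi_j(z)=\Psi-\lambda^K\Psi_K(z).
\end{equation}
By the resolvent identity and Lemma~\ref{lem:weights}, $R(z)$ is continuous on the
annulus and holomorphic in its interior, as an operator on each weighted space. Hence
\[
 \Theta_j=-\frac1{2\pi\mathrm i}\oint R(z)\Psi_j(z)\,\dd z
\]
is the same for the circles $|z|=\frac14$ and $|z|=\frac34$. The smaller circle gives
$\|\Theta_j\|\le\theta^j\|F\|$.

Let $E=\mathbf 1_{[-1/2,1/2]}(\cD_\lambda)$ and $\Theta=\sum_{j<K}\lambda^j\Theta_j$. On the
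range of $E$, the operator $\cD_\lambda-z$ has an inverse of norm at most $4$ when
$|z|=\frac34$, and this circle encloses the spectrum. Apply $E$ and that inverse to
\eqref{eq:telescope} and integrate. This gives
\[
 \|E\Theta-E\Psi\|\le3(\theta\lambda)^K\|F\|.
\]
On the range of $I-E$, the inverse is holomorphic on $|z|\le\frac14$ and has norm at
most $4$ there. Integrating over the smaller circle gives
\[
 \|(I-E)\Theta\|\le(\theta\lambda)^K\|F\|.
\]
Thus $\|E\Psi-\Theta\|\le4(\theta\lambda)^K\|F\|$. By \eqref{eq:proj} we can take
$c_j=\langle(F',0),\Theta_j\rangle$.
\end{proof}

\subsection{The integrated slow part}

We integrate along a path with two legs in the $(s,\tau)$-plane.
\begin{itemize}
\item On the first leg, $\tau=0$ and $s\in[0,1]$. We take $F=F_0+\lambda F_1$, where
$F_0=B(W-\E W)$ and $F_1=H(W)-\E H(W)$.
\item On the second leg, $s=1$ and $\tau\in[0,\infty)$. We take $F=Q^{1/2}(W-\E W)$.
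\end{itemize}
By \ref{F1} for the prior, each of $F_0$, $F_1$ and $Q^{1/2}(W-\E W)$ has squared norm
at most $d$. Let $S(\lambda)$ be the integral of $\sigma_\lambda(F)$ over the whole path.

\begin{lemma}\label{lem:flat}
There is a finite constant $C'$, which may depend on the model and on $K$, such that
$S(\lambda)\le C'\lambda^K$ for all $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
The Hessian of $-\log\pi_{y,u}$ is $\nabla^2V+sB^\top B+\tau Q$ plus the Hessian of
\[
 -\lambda\sqrt s\,(y-\sqrt s\,Bw)\cdot H(w)+\tfrac12\lambda^2s|H(w)|^2.
\]
Since $H\in C_c^\infty$, the latter Hessian has norm at most $C_H\lambda(1+|y|)$ for some
finite $C_H$. Also $Q_{s,\tau}\succeq(1+\tau)I$. So if $2C_H\lambda(1+|y|)\le1+\tau$, then
\ref{F1} shows that $\cL_{y,u}$ has gap at least $\frac12$ and no slow spectrum. It
follows that
\[
 \sigma_\lambda(F)\le\Bigl(\frac{2C_H\lambda}{1+\tau}\Bigr)^K\E\bigl[|F|^2(1+|Y|)^K\bigr].
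\]
The expectation is bounded uniformly in $\lambda$ and $s$. Integrate along the path.
\end{proof}

\begin{lemma}\label{lem:slow}
$S(1)\le44\cdot2^{-K}d$.
\end{lemma}

\begin{proof}
At each point of the path we write
\begin{equation}\label{eq:pr}
 \|F\|^2-\langle F,\Pi_\lambda F\rangle=p(\lambda)+r(\lambda),
\end{equation}
where $p$ is a polynomial of degree less than $K$.

On the second leg, Lemma~\ref{lem:poly} gives
$|r(\lambda)|\le4d(\lambda/2)^K(1+\tau)^{-K/2}$. On the first leg, apply the lemma to each
of the four terms $\lambda^{i+i'}\langle F_{i'},\Pi_\lambda F_i\rangle$ with
$i,i'\in\{0,1\}$, and move the monomials of degree at least $K$ into the remainder. Each
term contributes at most $(4+2+4)d(\lambda/2)^K$, so $|r(\lambda)|\le40d(\lambda/2)^K$.
Since $K\ge4$, the integral $\bar r(\lambda)$ of $r(\lambda)$ over the whole path converges
absolutely, and
\begin{equation}\label{eq:rbar}
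 |\bar r(\lambda)|\le44d(\lambda/2)^K.
\end{equation}

Now stop the path at $\tau=\tau_1$, and let $(Y,U)$ be the observations at its end
point. By \ref{F2} on each leg and the chain rule, the integral of
$\E\var[F\mid Y,U]$ along the stopped path is
\[
 2\,\mathrm I(W;Y)+2\,\mathrm I(W;U\mid Y)=2\,\mathrm I(W;U)+2\,\mathrm I(W;Y\mid U).
\]
The term $\mathrm I(W;U)$ does not depend on $\lambda$. By \ref{F2}, the last term is at most
$\E\var[F_0+\lambda F_1\mid U]$, which tends to $0$ as $\tau_1\to\infty$ by \ref{F1}.

Let $p_{\tau_1}$ be the integral of $p$ along the stopped path, minus $2\,\mathrm I(W;U)$. It
is a polynomial of degree less than $K$. By \eqref{eq:split} and \eqref{eq:pr},
\[
 \lim_{\tau_1\to\infty}p_{\tau_1}(\lambda)=-S(\lambda)-\bar r(\lambda)
 \qquad\text{for every }\lambda\in[0,1].
\]
A finite pointwise limit of polynomials of degree less than $K$ is again such a
polynomial. By Lemma~\ref{lem:flat} and \eqref{eq:rbar}, this one is
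$\mathrm O(\lambda^K)$ as $\lambda\to0$, so it vanishes identically. Hence
$S(1)=-\bar r(1)$, and \eqref{eq:rbar} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wpi}}

Take $\lambda=s=1$ and $F=Q^{1/2}(W-\E W)$, so that $Q_{1,\tau}=(1+\tau)Q$. Fix $\tau$ and
$(y,u)$, and write $\pi=\pi_{y,u}$. Split $F-\pi(F)=F^{\mathrm s}+F^{\mathrm f}$ using the
spectral projections of $\cL_{y,u}$ onto $(0,\frac14]$ and $(\frac14,\infty)$.

The fast projection of any function has squared norm at most four times its Dirichlet
form. For a unit vector $v$, the Dirichlet form of $v\cdot F$ is $(1+\tau)^{-1}$. That of a
component $\varphi_i$ is $(1+\tau)^{-1}\pi(|Q^{-1/2}\nabla\varphi_i|^2)$. Therefore
\[
 |\pi(\varphi_iF^{\mathrm f})|^2=\sup_{|v|=1}\pi(\varphi_i\,v\cdot F^{\mathrm f})^2
 \le\frac{16}{(1+\tau)^2}\,\pi(|Q^{-1/2}\nabla\varphi_i|^2).
\]
For the slow part, $\sum_i|\pi(\varphi_iF^{\mathrm s})|^2\le\pi(|\varphi|^2)\pi(|F^{\mathrm s}|^2)
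\le\pi(|F^{\mathrm s}|^2)$. Averaging over $(Y,U)$ gives
\[
 \E|\cov[\varphi,F\mid Y,U]|^2\le\frac{32}{(1+\tau)^2}\,\E|Q^{-1/2}\nabla_w\varphi|^2+2\sigma_1(F).
\]
Integrate over $\tau$, and use \ref{F3} and Lemma~\ref{lem:slow}. The defect is at most
$88\cdot2^{-K}d$. Since $K>1/(512\eps)-1$, this is at most $200\,d\,\e^{-1/(750\eps)}$.
\qed

\section{Details for Section~\ref{sec:ssm}}

In this appendix $C$ may change from line to line. Except in the last subsection, $L$,
$\eps$ and $h$ are as in Theorem~\ref{thm:mix}. We put
\[
 \gamma=\Lambda^2h=\frac{c}{(D+L)L},
\]
so that $1/\gamma\le C\e^{2L}$ once $c$ is fixed. Algorithm~\ref{alg:rw} is started from
the true path $X$, whose law given $Y$ is $\pi_Y$. In particular, $U$ is now
$X+\sqrt h\,\zeta$ for an independent standard Gaussian vector $\zeta$.

\subsection{Variance at the scale of the proposals}

\begin{lemma}\label{lem:prox}
If $c$ is small enough, every measurable function $\varphi(x,y)$ with values in the unit
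ball of a separable Hilbert space satisfies
\[
 \E\var[\varphi\mid Y]\le\frac C\gamma\,\E\var[\varphi\mid Y,U]+C\e^{-4L}.
\]
\end{lemma}

\begin{proof}
Let $W=\xi_{1:T}$, and write $X=\Phi(W)$ and $Y=G(W)+\eta_{1:T}$. Let $\Phi_0$ be the
solution map of the linear recursion $x_t=A_tx_{t-1}+w_t$ started from $0$. By \ref{A1}
and Young's convolution inequality, $\Lip(\Phi)$ and $\|\Phi_0\|$ are at most
$(1-\rho)^{-1}$. Up to an additive constant, $X-\Phi_0W$ is the image under $\Phi_0$ of
$(f_t(X_{t-1})-A_tX_{t-1})_t$. Hence $\Lip(\Phi-\Phi_0)\le\eps(1-\rho)^{-2}$.

Put $B=\operatorname{diag}(B_t)\Phi_0$ and $H(w)=G(w)-Bw$. By \ref{A3},
$\Lip(H)\le2\eps\Lambda(1-\rho)^{-2}$. Since $(1-\rho)|\Phi_0w|\le|w|\le2|\Phi_0w|$,
\ref{A2} gives
\[
 Q\succeq\Bigl(\frac{(1-\rho)\Lambda}{2\kappa}\Bigr)^2I,\qquad
 \tr Q\le CTD\Lambda^2\le C\e^{2L}.
\]
So \eqref{eq:rel} holds with $4\kappa\eps(1-\rho)^{-3}$ in place of $\eps$. Let
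$\tilde\varphi(x,y)$ be smooth in $x$, with bounded gradient and $|\tilde\varphi|\le1$. For
small $c$, Theorem~\ref{thm:wpi} applied to $\tilde\varphi(\Phi(w),y)$ gives
\begin{equation}\label{eq:wpix}
 \E\var[\tilde\varphi\mid Y]\le C\Lambda^{-2}\,\E|\nabla_x\tilde\varphi|^2+C\e^{-4L}.
\end{equation}

By monotone convergence we may assume that $\varphi$ is finite-dimensional. Define
\[
 \psi(u,y)=\nu_{y,u}(\varphi(\cdot,y)),\qquad\tilde\varphi(x,y)=\E\,\psi(x+\sqrt h\,\zeta,y),
\]
and let $v=\E|\varphi(X,Y)-\psi(U,Y)|^2=\E\var[\varphi\mid Y,U]$. By Jensen's inequality,
$\E|\varphi-\tilde\varphi|^2\le v$. Moreover,
\[
 \nabla_x\tilde\varphi(x,y)=h^{-1/2}\,\E\bigl[\zeta\,(\psi(x+\sqrt h\,\zeta,y)-\varphi(x,y))^\top\bigr],
\]
so Bessel's inequality gives $\E|\nabla_x\tilde\varphi|^2\le v/h$. Combine these two bounds
with \eqref{eq:wpix}.
\end{proof}

\subsection{One CSMC update given the centres}

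The next lemma bounds the correlation between two images of a weakly interacting field.
It does not require the update to be reversible.

\begin{lemma}\label{lem:dob}
Let $\omega=(\omega_t)_{t\in[T]}$ take values in a product of standard Borel spaces. Suppose
that its density with respect to a product probability measure $\bigotimes_tm_t$ is
proportional to $\prod_t\psi_t(\omega_{t-1},\omega_t,\omega_{t+1})$, where
$|\log\psi_t|\le1/300$. Let $\alpha_t$ and $\beta_t$ be functions of $\omega_t$. Suppose that,
under $m_t$, any two conditional laws of $\beta_t$ given $\alpha_t$ are within total variation
$\frac12$, and likewise with the roles reversed. Then any function of $\alpha=\alpha_{1:T}$
and any function of $\beta=\beta_{1:T}$ have correlation at most $\frac34$.
\end{lemma}

\begin{proof}
Let $\osc_t\varphi$ be the largest change in $\varphi$ caused by changing its $t$th argument,
and let $\mathsf K\varphi(x)=\E[\varphi(\beta)\mid\alpha=x]$. Given $\alpha=x$, the law of $\omega$
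has the same form, with $m_t$ replaced by $m_t(\cdot\mid\alpha_t=x_t)$. Each single-site
conditional law dominates $\e^{-6/300}$ times this reference measure. So it is within
$\vartheta=1/50$ of the reference measure in total variation, and it changes by at most
$\vartheta$ when other sites change. It depends only on the sites at distance at most $2$.

Put $\mathsf C_{it}=\vartheta\mathbf 1\{1\le|i-t|\le2\}$ and $\mathsf D=\sum_{l\ge1}\mathsf C^l$. The row
sums of $\mathsf D$ are at most $4\vartheta/(1-4\vartheta)$. Dobrushin's comparison theorem
\citep[Theorem~8.20]{georgii2011} says that changing a fixed value of $\omega_t$ changes the
conditional expectation of a bounded function $\phi$ of the other sites by at most
$\sum_{i\ne t}\mathsf D_{it}\osc_i\phi$.

Let $x$ and $x'$ differ only at $t$. The function
$F(\omega_t)=\E[\varphi(\beta)\mid\omega_t,\alpha_{-t}=x_{-t}]$ is the same for both. Define
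$F_0(\omega_t)$ in the same way, but with the other sites drawn given a fixed value
$\omega_t^*$. Then $|F-F_0|\le\sum_{i\ne t}\mathsf D_{it}\osc_i\varphi$. The function $F_0$ depends
only on $\beta_t$ and has oscillation at most $\osc_t\varphi$. The laws of $\beta_t$ given
$\alpha=x$ and given $\alpha=x'$ are within $\frac12+2\vartheta$. Hence
\[
 \sum_t\osc_t\mathsf K\varphi\le\Bigl(\frac12+2\vartheta+\frac{8\vartheta}{1-4\vartheta}\Bigr)\sum_t\osc_t\varphi
 \le\frac34\sum_t\osc_t\varphi.
\]
By symmetry the adjoint $\mathsf K^*$ satisfies the same bound. For bounded centred $\varphi$, the
norm of $(\mathsf K^*\mathsf K)^l\varphi$ is therefore $\mathrm O((9/16)^l)$. The spectral theorem gives
$\|\mathsf K\varphi\|\le\frac34\|\varphi\|$, and bounded functions are dense.
\end{proof}

Let $\mathsf P_{y,u}$ be the joint law of the particles and indices $(Z,a,b)$ in
Algorithm~\ref{alg:rw} given $Y=y$ and $U=u$. Under this law $X=Z^0\sim\nu_{y,u}$.

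\begin{lemma}\label{lem:clip}
If $c$ is small enough, there are laws $\bar{\mathsf P}_{y,u}$ with
$\E\tv{\mathsf P_{Y,U}-\bar{\mathsf P}_{Y,U}}\le C\e^{-4L}$ that have the following property. Under
$\bar{\mathsf P}_{y,u}$, the correlation is at most $\frac34$
\begin{enumerate}[label=(\roman*)]
\item between any function of $X$ and any function of $X'$;
\item between any function of the odd-time states of $X$ and any function of its even-time
states.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_0=x_0$, $r_t(x,x')=\log q_t(x,x')-\log q_t(u_{t-1},u_t)$ and $r_*=1/(2100N)$. Replacing
$q_t$ by $\e^{r_t}$ does not change $\mathsf P_{y,u}$. Let $\bar r_t$ be $r_t$ clipped to
$[-r_*,r_*]$. Define $\bar{\mathsf P}_{y,u}$ by using $\e^{\bar r_t}$ in place of $q_t$, both in
$\nu_{y,u}$ and in the algorithm.

\emph{Correlations.} Let $\omega_t=(Z_t^{0:N},a_{t-1}^{1:N},b_t)$. Let $m_t$ make the particles
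independent with law $\dN(u_t,hI)$, and the indices independent and uniform. With respect to
$\bigotimes_tm_t$, the law $\bar{\mathsf P}_{y,u}$ has density proportional to $\prod_t\psi_t$,
where
\[
 \psi_t=\e^{\bar r_t(Z_{t-1}^0,Z_t^0)}\,(N+1)\tilde p_t^{\,b_t}\prod_{i=1}^N(N+1)p_t^{a_t^i}.
\]
Here $\tilde p_t$ is the vector of backward-sampling probabilities. For $t=T$ we have
$\tilde p_T=p_T$ and the product over $i$ is omitted. The factor $\psi_t$ depends only on
$\omega_{t-1:t+1}$, and $|\log\psi_t|\le(1+4+2N)r_*\le1/300$.

Under $m_t$, the variables $Z_t^0$ and $Z_t^{b_t}$ coincide with probability
$1/(N+1)\le\frac12$ and are otherwise independent. So Lemma~\ref{lem:dob} gives (i). For (ii),
let $\alpha_t$ be $Z_t^0$ at odd times and constant at even times, and define $\beta_t$ the
other way round.

\emph{Total variation.} Let $z_t$ be one of $U_t,Z_t^0,\dots,Z_t^N$, and choose $z_{t-1}$
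likewise. Then
\[
 \log\frac{q_t(z_{t-1},z_t)}{q_t(X_{t-1},X_t)}
 =-\xi_t\cdot\Delta+\eta_t\cdot\Delta'-\tfrac12|\Delta|^2-\tfrac12|\Delta'|^2,
\]
where
\[
 \Delta=(z_t-X_t)-\bigl(f_t(z_{t-1})-f_t(X_{t-1})\bigr),\qquad\Delta'=g_t(z_t)-g_t(X_t).
\]
Under the joint law of model and algorithm, the increments $z_t-X_t$ are Gaussian with
covariance at most $2hI$ and are independent of the model noise. Hence $\Delta$ is
independent of $\xi_t$, and $\Delta'$ is independent of $\eta_t$. Also $\Lip(g_t)\le2\Lambda$.

By Gaussian tail bounds, with probability at least $1-C\e^{-5L}$ we have
$|\Delta|^2+|\Delta'|^2\le C\gamma(D+L)$, and the log-ratio is at most
$C\sqrt{\gamma(D+L)L}=C\sqrt c$ in absolute value. These constants are universal. Choose $c$ so
that the last bound is at most $r_*/2$. Then
\begin{equation}\label{eq:pair}
 \mathbb P\bigl(|r_t(Z_{t-1}^i,Z_t^j)|>r_*\bigr)\le C\e^{-5L}\qquad\text{for all }t,i,j.
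\end{equation}

Let $\mathcal B$ be the union of these events, so that
$\E\,\mathsf P_{Y,U}(\mathcal B)\le CT\e^{-5L}\le C\e^{-4L}$. Under $\bar{\mathsf P}_{y,u}$, each pair
$(Z_{t-1}^i,Z_t^j)$ has density at most $\e^{6r_*}\le2$ with respect to the law of
$(Z_{t-1}^1,Z_t^1)$. That law is the same under $\mathsf P_{y,u}$ and $\bar{\mathsf P}_{y,u}$. So
\eqref{eq:pair} also gives $\E\,\bar{\mathsf P}_{Y,U}(\mathcal B)\le C\e^{-4L}$. Outside $\mathcal B$ the
two laws have proportional densities. Their distance is therefore at most
$\mathsf P_{y,u}(\mathcal B)+\bar{\mathsf P}_{y,u}(\mathcal B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix} and Corollary~\ref{cor:warm}}

Fix $(y,u)$. Write $\nu=\nu_{y,u}$, $\psi=P_{y,u}\varphi$ and
$e=\tv{\mathsf P_{y,u}-\bar{\mathsf P}_{y,u}}$. Variances and covariances of functions bounded by $1$
differ by at most $Ce$ between the two laws. By Lemma~\ref{lem:clip}(i),
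\[
 \var_\nu\psi=\cov_{\mathsf P_{y,u}}\bigl(\psi(X),\varphi(X')\bigr)
 \le\tfrac38(\var_\nu\psi+\var_\nu\varphi)+Ce\le\tfrac34\var_\nu\varphi+Ce.
\]
We have $\nu(\psi)=\nu(\varphi)$ and $P_Y\varphi(X)=\E[P_{Y,U}\varphi(X)\mid X,Y]$. So Jensen's
inequality gives
\[
 \E(P_Y\varphi)^2\le\E\varphi^2-\tfrac14\E\var[\varphi\mid Y,U]+C\e^{-4L}.
\]
Apply this bound and Lemma~\ref{lem:prox} to $P_Y^k\varphi$, which is again bounded by $1$. The
numbers $v_k=\E\var_{\pi_Y}(P_Y^k\varphi)$ then satisfy
\begin{equation}\label{eq:rec}
 v_{k+1}\le(1-\gamma/C)v_k+C\e^{-4L}.
\end{equation}
Since $v_0\le1$ and $1/\gamma\le C\e^{2L}$, this proves the theorem.

By the Cauchy--Schwarz inequality, the averaged autocovariance at lag $l$ is at most
$v_l^{1/2}$. Summing over lags gives the first part of the corollary. For the second part,
choose a measurable $\varphi(x,y)\in\{0,1\}$ that attains the total variation distance for
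each $y$. Then
\[
 \tv{\mu_yP_y^k-\pi_y}=\cov_{\pi_y}\Bigl(\frac{\dd\mu_y}{\dd\pi_y},P_y^k\varphi\Bigr),
\]
and the expectation of the right-hand side is at most
$(v_k\,\E\chi^2(\mu_Y\|\pi_Y))^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:cold}}

Write $Y=G(W)+\eta$ as in Lemma~\ref{lem:prox}, so that $\Lip(G)\le2\Lambda/(1-\rho)$. Put
$S_0=0$ and $S_j=\sqrt{j/J}\,Y^{(j)}$. Given $W$, the increments $S_j-S_{j-1}$ are independent
with law $\dN(G(W)/J,I/J)$. In particular, $Y^{(j)}$ is distributed as data from the model
used at stage $j$. That model satisfies \ref{A1}--\ref{A3} with $\Lambda_j$ in place of
$\Lambda$ and the same $\rho,\kappa,\eps$.

Let $\pi_j$ be the posterior at stage $j$, with $\pi_0$ the prior. Then
$\pi_j\propto\ell\,\pi_{j-1}$, where $\ell=\exp\bigl(G\cdot(S_j-S_{j-1})-|G|^2/(2J)\bigr)$. Hence
\[
 1+\chi^2(\pi_{j-1}\|\pi_j)=\pi_{j-1}(\ell)\,\pi_{j-1}(1/\ell).
\]
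Let $W'$ and $W''$ be conditionally independent copies of $W$ given $S_{j-1}$. Integrating out
the noise in $S_j-S_{j-1}$ gives
\[
 1+\E\chi^2(\pi_{j-1}\|\pi_j)=\E\exp\bigl(J^{-1}(G(W')-G(W''))\cdot(G(W)-G(W''))\bigr).
\]
The exponent is at most $J^{-1}\Lip(G)^2(|W|^2+|W'|^2+2|W''|^2)$, and each of the three
vectors is standard Gaussian in dimension $n=TD$. Since $J\ge16\Lip(G)^2n$, H\"older's
inequality bounds the expectation by
\[
 \E\,\e^{|W|^2/(4n)}=(1-1/(2n))^{-n/2}\le2.
\]

Let $P_j$ be the kernel at stage $j$. The law $\pi_{j-1}$ is a function of $Y^{(j)}$ and of
noise independent of $(W,Y^{(j)})$. Condition on that noise, apply
Corollary~\ref{cor:warm}, and average. This gives $\E\tv{\pi_{j-1}P_j^k-\pi_j}\le C\e^{-L}$.
Markov kernels do not increase total variation distance, so the errors add:
\begin{equation}\label{eq:cold}
 \E\tv{\hat\pi_Y-\pi_Y}\le CJ\e^{-L}.
\end{equation}
This is at most $\delta$ if $C_1$ is large enough. \qed

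\subsection{Proof of Theorem~\ref{thm:filter}}

Take $\kappa=\Lambda$, so that all window models satisfy \ref{A1}--\ref{A3}. We choose $C_2$
first and then take $C_1$ large. In particular $L\ge\log(6MD\Lambda)$, so the preceding results
apply to every horizon up to $2M$. The cost is $\mathrm O(JkM)=\mathrm O(DM^3)$, as claimed. For
$t\le2M$ the error bound is \eqref{eq:cold}.

Let $t>2M$ and $s=t-M$. Let $\Xi_x$ be the law of $X_t$ given $X_s=x$ and $Y_{s+1:t}$.

\emph{Step 1: dependence on the initial state.} Consider the model on the times
$s+1,\dots,t$ started from $x$. Let $\varphi_0$ be a function of $(X_t,Y)$ with
$|\varphi_0|\le1$. Recursively, let $\varphi_{j+1}$ be the conditional expectation of
$\varphi_j$ given $Y$ and the states whose time index has the parity of $t-j-1$.

If two variables have correlation at most $\frac34$, the variance of their difference is at
least $\frac7{16}$ times the variance of either. So Lemma~\ref{lem:clip}(ii) gives
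\[
 \E\varphi_j^2-\E\varphi_{j+1}^2=\E(\varphi_j-\varphi_{j+1})^2
 \ge\tfrac7{16}\E\var[\varphi_j\mid Y,U]-C\e^{-4L}.
\]
By Lemma~\ref{lem:prox}, the numbers $\E\var[\varphi_j\mid Y]$ satisfy the recursion
\eqref{eq:rec}. For large $C_2$ we obtain $\E\var[\varphi_{M-1}\mid Y]\le C\e^{-2L}$.

Given $Y$ and the states of one parity, the remaining states are independent, and each depends
only on its neighbours. Hence $\varphi_j$ depends only on $X_{t-j:t}$ and $Y$. For the same
reason, $\E[\varphi_j\mid X_{s+1},Y]$ is the same for all $j\le M-1$.

Changing the initial state from $x$ to $x'$ multiplies the posterior density by
$\ell/\E[\ell\mid Y]$, where
\[
 \ell=\exp\bigl(\Delta\cdot(X_{s+1}-f_{s+1}(x))\bigr),\qquad\Delta=f_{s+1}(x')-f_{s+1}(x).
\]
By the Jensen and Cauchy--Schwarz inequalities, this ratio has second moment at most
$(\E\ell^4\,\E\ell^{-4})^{1/2}=\e^{8|\Delta|^2}$. It is a function of $(X_{s+1},Y)$, so its
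conditional covariances with $\varphi_0$ and $\varphi_{M-1}$ are equal. Choosing $\varphi_0$ to
attain the total variation distance, we get
\begin{equation}\label{eq:local}
 \E\bigl[\tv{\Xi_x-\Xi_{x'}}\bigm|X_s=x\bigr]\le C\e^{-L}\e^{4|x-x'|^2}.
\end{equation}

\emph{Step 2: forgetting in the window model.} Let the data come from the window model. Let
$\varphi(x,y)\in L^2(\R^D)$ be the square root of the density of $\Xi_{x_s}$. For probability
densities, $\tv{p-p'}^2\le\|\sqrt p-\sqrt{p'}\|^2\le2\tv{p-p'}$. Since $hD\le c$,
\eqref{eq:local} gives
\[
 \E\var[\varphi\mid Y,U]\le\E\|\varphi(X,Y)-\varphi(U,Y)\|^2\le C\e^{-L}.
\]
Lemma~\ref{lem:prox} then gives $\E\var[\varphi\mid Y]\le C\e^{-L}/\gamma$. The posterior of $X_t$
in the window model is $\E[\Xi_{X_s}\mid Y]$. Comparing $X_s$ with a conditionally independent
copy, we obtain
\[
 \E\tv{\Xi_{X_s}-\E[\Xi_{X_s}\mid Y]}\le(2\,\E\var[\varphi\mid Y])^{1/2}.
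\]
Together with \eqref{eq:cold}, this yields
\begin{equation}\label{eq:window}
 \E\tv{\hat\pi_t-\Xi_{X_s}}\le C(\e^{-L}/\gamma)^{1/2}+CMD\e^{-L}.
\end{equation}

\emph{Step 3: the actual data.} The distance in \eqref{eq:window} is a function of
$(X_s,Y_{s+1:t})$ with values in $[0,1]$. The laws of this pair under the original model and the
window model differ only through the law of $X_s$. Drive both dynamics with the same noise up
to time $s-1$, and use $\tv{\dN(v,I)-\dN(v',I)}\le|v-v'|$ for the last step. The two laws are
then within
\[
 \rho^M\,\E|X_{t-2M}-\bar x_{t-2M}|\le\rho^M\sqrt D/(1-\rho).
\]
Adding this quantity to \eqref{eq:window} gives a bound under the original model, which is at
most $\delta$ for large $C_1$. By the Markov property, the filter equals
$\E[\Xi_{X_s}\mid Y_{1:t}]$. Convexity of the total variation distance completes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

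Let $n=TD$. With probability tending to one, some coordinate of $\eta$, and hence of $Y$, is at
least $\sqrt{\log n}$. Call its observed value $y$. The posterior density of the corresponding
state coordinate $x$ is proportional to
\[
 \exp\bigl(-\tfrac12(1+\eps^2)(|x|-v)^2\bigr),\qquad
 v=\frac{\eps y}{1+\eps^2}\ge\frac\eps2\sqrt{\log n}.
\]
It is symmetric, and it gives mass at most $\e^{-v^2/8}$ to $\{|x|\le v/2\}$.

For $x$ to change sign in one iteration, either $|x|\le v/2$ or one of the $N$ proposed
increments must exceed $v/2$ in absolute value. These increments have variance $2h\le1$. At
stationarity, a sign change therefore has probability at most
$(N+1)\e^{-v^2/8}\le(N+1)n^{-\eps^2/32}$. Start the chain from
$\mu_Y=\pi_Y(\cdot\mid x>0)\le2\pi_Y$. After $k$ iterations the event $\{x<0\}$ has probability at
most $2k(N+1)n^{-\eps^2/32}$, whereas its posterior probability is $\frac12$. \qed

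\end{document}
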